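# A SQUARE-ROOT LOWER BOUND FOR BLACK-BOX DECOMPOSITION OF CONVEX PROGRAMS WITH SMALL SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

A convex program is split into $k$ subproblems, each with $k^{o(1)}$ variables, that are linked only by shared capacities. We show that a coordinator who reaches the subproblems through allocation, price or proximal queries needs $k^{1/2-o(1)}$ rounds in the worst case to attain error $1/k$. The coordinator may randomize and may put $k$ queries to each subproblem in each round. The bound persists when the subproblems also evaluate suitably chosen self-concordant barriers, and in that model path following attains it up to a factor $k^{o(1)}$.

*Key words:* Convex Programming, Resource-Directive Decomposition, Price-Directive Decomposition, Interior Point Methods, Oracle Complexity.

## 1. Introduction

The subject of this paper is the program

$$\min\quad \sum_j f_j(x_j),\tag{1}$$

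$$\text{s.t.}\quad \sum_{j:\,e\in S_j}x_{je}=1\quad\text{for each resource } e,\tag{2}$$

$$0\le x_{je}\le 1.\tag{3}$$

There are at most $k$ subproblems. Subproblem $j$ uses a known set $S_j$ of at most $d$ resources, and every resource has at least two users. The cost $f_j:[0,1]^{S_j}\to[0,1]$ is convex and 1-Lipschitz in the maximum norm.

Resource-directive decomposition of multicommodity flows [8] has this form, with arcs as resources. A coordinator divides the capacities, solves the subproblems, and uses their marginal prices to propose a new division. Helgason, Kennington and Lall [6] gave a fast algorithm for projecting the proposal onto (2)–(3), which makes the coordinator's work in one round cheap. We ask how many rounds are needed, and whether a different way of coordinating would need far fewer.

A *query* to subproblem $j$ is a closed proper convex function $\psi$ on its cube. The answer is the least-norm minimizer $w$ of $f_j+\psi$, together with the germ of $f_j$ at $w$, which includes the value and all subgradients. The indicator of a point is a resource-directive query. A linear $\psi$ is a price-directive query [3], and a quadratic $\psi$ is a proximal or augmented Lagrangian query.

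In one *round* a method puts up to $k$ simultaneous queries to each subproblem. The queries need not respect (2). Between rounds the method may randomize and compute without limit. It ends by returning a feasible point, whose *error* is its cost minus the optimal cost.

Interior point methods take $\tilde O(\sqrt{kd})$ iterations, each of which examines the subproblems separately [11; 4, Section 1.2]. Our aims are (i) to show that no method of the above kind avoids this square root, even when the subproblems are small, and (ii) to show that access to barriers does not avoid it either. Put

$$\kappa=\sqrt{\ln k\,\ln\ln k},\qquad\text{so that } e^{\kappa}=k^{o(1)}.$$

**Theorem 1.** *For all sufficiently large $k$ there is a finite family of programs* (1)–(3), *with common sets $S_j$, polyhedral costs and $d\le e^{7\kappa}$, that has the following property. Every method using at most $\sqrt k\,e^{-4\kappa}$ rounds has, on some member of the family, probability at most $k^{-1/2}$ of attaining error $1/k$.*

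If more general known constraints are allowed in place of (2)–(3), subproblems of constant size suffice.

**Theorem 2.** *Fix $d\ge53$. For all sufficiently large $k$ there is a polytope $K\subseteq[0,1]^{kd}$, known to the method, that has the following property. Every method for minimizing* (1) *over $K$ in at most $k^{1/2-26/d}$ rounds has, for some admissible costs in $d$ variables each, probability at most $k^{-1/2}$ of attaining error $1/k$.*

Theorem 3, in Section 5, extends Theorem 1 to barrier queries and matches it from above. These theorems bound rounds of queries, not running time. The hard subproblems are general linear programs, not network flow problems.

Related lower bounds that apply to small subproblems, such as those of Nemirovski and Yudin [10] and Hochbaum [7], do not force the number of rounds to grow as a power of $k$. Dong et al. [4] determine the *total* number of subgradient queries for decomposable problems up to a logarithm, using a sequential method. Grigoriadis and Khachiyan [5] bound the coordination complexity of price-directive methods, and Todd and Ye [15] give a lower bound for a class of interior point methods. The polynomial round bounds of Nemirovski [9], Arjevani and Shamir [1], and Bubeck et al. [2] hide information in functions of very many variables. The closest of these is [2], which obtains about $\sqrt n$ rounds for one function of $n$ variables. We know of no published bound of polynomial growth for small subproblems and an unrestricted coordinator.

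From [2, 9] we take the plan of revealing one secret per round and masking the others by a known function. The secrets form a pointer chase, as in [12], and are encoded by Reed–Solomon codes [13]. The new ingredient is a system of labels, reminiscent of tree codes [14], that confines a chase of length $L$ to about $L^2$ small subproblems and admits no fractional shortcut.

## 2. Construction of the programs

Let $k$ be large and let $h$ be an integer with $25\le h\le\lceil\ln k\rceil$. Set

$$N=k^3,\quad E=\lceil\ln k\rceil,\quad B=\lceil N^{1/h}\rceil,\quad \eta=\frac1{hB^2},\quad \beta=k^{-2}.$$

Choose primes $p\in[e^\kappa,2e^\kappa]$ and $q\in[e^{2\kappa}\eta^{-2},2e^{2\kappa}\eta^{-2}]$. Let $D$ be the largest integer with $p^Dq\ln k\le\sqrt k$, and set

$$L=p^D,\qquad M=pE^D,\qquad Z=(D+2)E.$$

Since $\eta^{-2}\le16h^2k^{12/h}$, we have

$$k^{1/2-12/h}e^{-(3+o(1))\kappa}\le L\le\sqrt k.\tag{4}$$

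In particular $D\ge1$. Since $D\le(\ln k)/(2\kappa)$, we have $M\le e^{(3/2+o(1))\kappa}$, and hence

$$q\ge96MZ\eta^{-2}.\tag{5}$$

Take a set of $N$ *states*. Assign to each state $a$, injectively in each case,

- a polynomial $a(\cdot)$ of degree less than $E$ over $\mathbb F_p=\{0,\dots,p-1\}$,
- a polynomial $\hat a(\cdot)$ of degree less than $E$ over $\mathbb F_q$,
- a point $\alpha(a)\in\{1/B,2/B,\dots,1\}^h$.

The polynomials of two distinct states $a,b$ agree at no more than $E-1$ arguments. Also $\eta\le|\alpha(a)-\alpha(b)|^2/h\le1$, where $|\cdot|$ is the Euclidean norm. We write $[\,\cdot\,]$ for the indicator of a statement.

**Stacks, labels and moves.** A *time* is an integer $t\in\{0,\dots,L-1\}$. Its base-$p$ digits, most significant first, are $t_1,\dots,t_D$. A *stack* is a tuple of states $\omega=(\omega_0,\dots,\omega_D)$. Its *label* at time $t$ is

$$\lambda_t(\omega)=\big(\omega_0(t_1),\omega_1(t_2),\dots,\omega_{D-1}(t_D)\big)\in\mathbb F_p^D.$$

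A *move* $\mu=(\omega_0,\dots,\omega_{D+1})$ is a stack $\omega$ followed by one more state. For $t<L-1$, let $r$ be the position of the digit that increases when $t$ becomes $t+1$. The later digits become zero. The move made at time $t$ leads to the stack

$$\mu^+=(\omega_0,\dots,\omega_{r-1},\omega_{D+1},\dots,\omega_{D+1}).$$

The label of $\mu^+$ at time $t+1$ keeps the first $r-1$ entries of $\lambda_t(\omega)$. Its $r$th entry is $\omega_{r-1}(t_r+1)$, and all its later entries equal $\omega_{D+1}(0)$. Thus a label has at most $p^2$ possible successors.

Fix a state $s_0$. The *secret* is a sequence of states $s_1,\dots,s_L$. It defines the *true* stacks and moves by

$$\sigma^0=(s_0,\dots,s_0),\qquad \mu^t=(\sigma^t,s_{t+1}),\qquad \sigma^{t+1}=(\mu^t)^+.$$

The last entry of $\sigma^t$ is $s_t$.

We use two encodings. The zero-one vector $u(\omega)$ has one coordinate equal to 1, the coordinates $[\omega_l(c)=y]$ for $0\le l<D$ and $c,y\in\mathbb F_p$, and the coordinates $[\hat\omega_D(i)=y]$ for $i,y\in\mathbb F_q$. For states $a,b$ put

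$$v(a,b)=\big(1,\ \alpha(a),\ |\alpha(a)|^2/h,\ \alpha(b),\ |\alpha(b)|^2/h\big)\in[0,1]^{2h+3}.$$

**Routers.** The subproblems are of two kinds, routers and testers. A router is indexed by a time and a label, and it owns a set of moves. At time 0 there is one router, which owns the moves with stack $\sigma^0$. At time $t+1$ there is a router for each label reached by a move owned at time $t$. It owns all moves whose stacks have that label at time $t+1$.

To the router $(t,\lambda)$ we attach testers $(t,\lambda,l,i,y)$ for $0\le l\le D+1$ and $i,y\in\mathbb F_q$. Each tester has a vector of $2h+3$ variables. The variables of the router form three groups, and each move $\mu$ that it owns assigns values to them as follows.

- The *input*, absent when $t=0$, is $u(\omega)$.
- There is one *output* for each successor label, and none when $t=L-1$. The output for $\lambda_{t+1}(\mu^+)$ is $u(\mu^+)$. The other outputs are zero.
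- There is one *signal* for each attached tester. The signal for $(t,\lambda,l,i,y)$ is $v(\omega_D,\omega_l)$ if $\hat\omega_D(i)=y$, and zero otherwise.

The polytope of the router is the convex hull of these move vectors, with the origin added when $t>0$. The cost of the router is the distance to this polytope in the maximum norm. It does not depend on the secret.

There are two kinds of linking constraints. Each input equals the sum of the outputs directed to it, and the vector of each tester equals its signal. Regard outputs and tester vectors as allocations, and regard inputs and signals as one minus allocations. The linking constraints then have exactly the form (2)–(3), with at least two users for each resource.

**Testers.** Let $W$ be the convex hull of the origin and all the $v(a,b)$. Let $g(w)$ be the distance from $w$ to $W$ in the maximum norm. Call the tester $(t,\lambda,l,i,y)$ *active* if $\lambda=\lambda_t(\sigma^t)$ and $y=\hat s_t(i)$. For an active tester, expanding the squares in

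$$U(v(a,b))=\frac{|\alpha(a)-\alpha(s_t)|^2}{16h},\qquad V(v(a,b))=\frac{\eta\,|\alpha(b)-\alpha(\mu^t_l)|^2}{48h}\tag{6}$$

defines linear forms $U$ and $V$. Both are nonnegative on $W$. The absolute values of their coefficients sum to at most $1/4$ and $1/12$, respectively. An inactive tester has cost $g$, and an active tester has cost

$$f(w)=\max\{g(w),\ V(w)-U(w)-\beta\}.\tag{7}$$

All costs are polyhedral, convex and 1-Lipschitz, with values in $[0,1]$. By Table 1 there are at most $(D+3)L^2q^2\le k$ subproblems.

**Table 1.** Size of the programs

| Kind | Number, at most | Variables in each, at most |
|---|---|---|
| Router | $L^2$ | $d^*=(1+p^2)(1+Dp^2+q^2)+(D+2)q^2(2h+3)$ |
| Tester | $(D+2)L^2q^2$ | $2h+3$ |

## 3. Characterization of nearly optimal solutions

We show that a nearly optimal solution discloses $s_L$. The danger is that a little weight on false stacks may reach the active testers, make $U$ large, and so pay for further departures from the true moves. The labels limit how often this can happen.

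The *depth* $\delta$ of a stack $\omega$ at time $t$ is the number of leading entries in which $\lambda_t(\omega)$ agrees with $\lambda_t(\sigma^t)$. Call $\omega$ *marked* if $\delta=D$ and $\omega_D=s_t$. Put

$$n_l=\#\{c:\ t_l<c<p,\ \omega_{l-1}(c)=\sigma^t_{l-1}(c)\},$$

$$\Psi_t(\omega)=[\delta=D]+\sum_{l=1}^D[\delta\ge l-1]\,n_lE^{D-l}.\tag{8}$$

One may think of $\Psi_t$ as a bound on the visits to true labels that remain before a marked stack is reached. Every term is largest at $\sigma^t$, so

$$0\le\Psi_t(\omega)\le\Psi_t(\sigma^t)\le1+(p-1)(E^D-1)\le M-1.\tag{9}$$

**Proposition 1.** *Let $\mu$ be a move at time $t<L-1$ whose stack $\omega$ has depth $\delta$. If $\mu^+$ is not marked at time $t+1$, then*

$$\Psi_{t+1}(\mu^+)\le\Psi_t(\omega)-[\delta=D].$$

**Proof.** Let $r$ be the position of the increasing digit, and let $\delta'$ be the depth of $\mu^+$. For both the given stack and the true stack, the entries $0,\dots,r-1$ and the first $r-1$ label entries are unchanged. Hence the terms of (8) with $l<r$ are unchanged, and the term with $l=r$ does not increase. The old terms with $l>r$ are nonnegative and may be discarded.

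*Case* 1: $\delta'<r$. At time $t+1$ the terms with $l>r$ vanish, and so does $[\delta'=D]$. The inequality follows.

*Case* 2: $\delta'\ge r$. The term with $l=r$ is present at both times. The $r$th label entries agree at time $t+1$, so $c=t_r+1$ was counted in $n_r$ and is counted no longer. This term therefore falls by $E^{D-r}$.

Also $\omega_{D+1}\ne s_{t+1}$, since otherwise all later label entries would agree and $\mu^+$ would be marked. Thus the new $n_l$ is at most $E-1$ for every $l>r$. The new terms with $l>r$, together with $[\delta'=D]$, sum to at most

$$1+\sum_{l=r+1}^D(E-1)E^{D-l}=E^{D-r}.$$

The inequality again follows. ∎

Let $\rho_t(\omega)$ be the fraction of $i\in\mathbb F_q$ with $\hat\omega_D(i)=\hat s_t(i)$. Define

$$\Phi_t(\omega)=\Psi_t(\omega)-[\delta=D]\,\big(1+\Psi_t(\sigma^t)\big)\,\rho_t(\omega).$$

Then $\Phi_t\le\Psi_t$ and $\Phi_t(\sigma^t)=-1$. By (9), every marked stack has $-M\le\Phi_t\le-1$. For a move at time $L-1$, we let the symbol $\Phi_L(\mu^+)$ stand for $-[\mu=\mu^{L-1}]$.

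The depth depends on a stack only through its label. Hence there are vectors $\pi_{t,\lambda}$, with entries at most $M$ in absolute value, such that

$$\Phi_t(\omega)=\pi_{t,\lambda}'\,u(\omega)\qquad\text{whenever }\lambda_t(\omega)=\lambda.\tag{10}$$

These vectors will serve as multipliers for the linking constraints. Let $c_t(\mu)$ be the sum of $V-U$ over the active testers of time $t$, evaluated at the signals of the move $\mu$. Testers attached to other routers contribute zero.

**Proposition 2.** *Every move $\mu$ owned by a router of time $t$, with stack $\omega$, satisfies*

$$c_t(\mu)/Z\ \ge\ \Phi_{t+1}(\mu^+)-\Phi_t(\omega).\tag{11}$$

**Proof.** We always have

$$\Phi_{t+1}(\mu^+)\le\Psi_t(\omega)-[\delta=D].\tag{12}$$

Indeed, if $t=L-1$ or $\mu^+$ is marked, the left side is nonpositive and the right side is nonnegative. Otherwise Proposition 1 applies.

*Case* 1: $\mu=\mu^t$. Both sides of (11) are zero.

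*Case* 2: $\omega$ is marked and $\mu\ne\mu^t$. Each active tester receives $v(s_t,\omega_l)$, so $U=0$. For some $l$ we have $\omega_l\ne\mu^t_l$, and the $q$ active testers with this $l$ have $V\ge\eta^2/48$. By (5), $c_t(\mu)/Z\ge2M$. The right side of (11) is at most $2M$, by (9), (12) and $\Phi_t(\omega)\ge-M$.

*Case* 3: $\delta=D$ and $\omega_D\ne s_t$. At most $(D+2)(E-1)$ active testers receive a nonzero signal, and each has $V-U\ge-1/16$. Thus $c_t(\mu)/Z\ge-1/16$. Also $\rho_t(\omega)\le E/q$, so (5) and (9) give $\Phi_t(\omega)\ge\Psi_t(\omega)-1/2$. By (12), the right side of (11) is at most $-1/2$.

*Case* 4: $\delta<D$. Here $c_t(\mu)=0$ and $\Phi_t(\omega)=\Psi_t(\omega)$, so (12) gives (11). ∎

Given a feasible point, choose for each router a nearest point of its polytope. Write that point as a convex combination of the defining vectors. Make both choices by fixed rules that do not involve the secret. This gives every move of every router a *weight*.

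**Proposition 3.** *The optimal cost is zero. If a feasible point has total tester cost $\epsilon_1$ and total router cost $\epsilon_2$, then the weight $m$ of the last true move $\mu^{L-1}$ satisfies*

$$1-m\le\epsilon_1+1/k+d^*M\epsilon_2.\tag{13}$$

**Proof.** For each $t$, give the router that owns $\mu^t$ the vector of that move. Give the other routers zero, and give each tester its signal. This point is feasible and has cost zero. All costs are nonnegative, so it is optimal.

For the router $j=(t,\lambda)$, define a linear form in its variables by

$$\Gamma_j=\frac1Z\sum(V-U)(\text{signal})+\pi_{t,\lambda}'(\text{input})-\sum_{\lambda^+}\pi_{t+1,\lambda^+}'(\text{output for }\lambda^+).$$

The first sum runs over its active testers, and absent inputs or outputs are omitted. By (10) and (11), the value of $\Gamma_j$ on a move vector is

- at least $-\Phi_0(\sigma^0)=1$ if $t=0$,
- at least $0$ if $0<t<L-1$,
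- at least $-[\mu=\mu^{L-1}]$ if $t=L-1$.

The weights at time 0 sum to one. Hence $\sum_j\Gamma_j\ge1-m$ at the chosen nearest points.

The coefficients of $\Gamma_j$ are at most $M$ in absolute value. So at the given feasible point,

$$\sum_j\Gamma_j\ge1-m-d^*M\epsilon_2.$$

At this point the input and output terms cancel, and each signal equals the vector of its tester. By (7), what remains is at most $(\epsilon_1+k\beta)/Z\le\epsilon_1+1/k$. This gives (13). ∎

## 4. Lower bounds

We next show that a query amounts to one guess at a secret state. For $w\in[0,1]^{2h+3}$, choose by fixed rules a point $\bar w\in W$ nearest in the maximum norm and a representation

$$\bar w=\sum_{a,b}m_{ab}\,v(a,b),\qquad m_{ab}\ge0.$$

Let $\gamma(w)$ be the first state $a$ that maximizes $\sum_bm_{ab}$. The map $\gamma$ does not involve the secret. We say that a query $\psi$ to a tester *names* the state $\gamma(w)$, where $w$ is the least-norm minimizer of $g+\psi$.

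**Proposition 4.** *For an active tester of time $t$, if $\gamma(w)\ne s_t$ then*

$$3V(w)-2U(w)\le g(w),\tag{14}$$

*and $f=g$ near $w$. Consequently, a query to any tester of time $t$ that does not name $s_t$ is answered as if the cost were $g$.*

**Proof.** Let $m_0=\sum_{a,b}m_{ab}$. At least half of this weight lies on pairs with $a\ne s_t$. By (6),

$$U(\bar w)\ge\eta m_0/32,\qquad V(\bar w)\le\eta m_0/48.$$

So both $3V-2U$ and $V-U$ are nonpositive at $\bar w$. Both forms are 1-Lipschitz, and hence both are at most $g(w)$ at $w$. This proves (14). Since $\beta>0$, it also shows that $f=g$ near $w$.

Now let $w$ be the least-norm minimizer of $g+\psi$, and suppose $\gamma(w)\ne s_t$. We have $f\ge g$ everywhere and $f(w)=g(w)$. Therefore $w$ minimizes $f+\psi$, and every minimizer of $f+\psi$ minimizes $g+\psi$. The returned point and germ are thus the same for $f$ as for $g$. For an inactive tester there is nothing to prove. ∎

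**Proof of Theorem 1.** Take $h=\lceil\ln k\rceil$. Then $q=e^{(2+o(1))\kappa}$, so $d^*\le e^{7\kappa}$ and $d^*M=k^{o(1)}$. By (4), $L>\sqrt k\,e^{-4\kappa}$. It suffices to treat methods that use $L-1$ rounds.

Say that a feasible point *names* the last entry of each move of time $L-1$ whose weight exceeds $1/2$. Each router has at most one such move, so at most $k$ states are named. By (13), a point with error at most $1/k$ names $s_L$.

Fix the random choices of the method, and draw $s_1,\dots,s_L$ independently and uniformly. Consider a modified run in which, during round $\tau$, the testers of all times $t\ge\tau$ answer as if their cost were $g$. All other subproblems answer correctly.

The testers of time $t$ depend only on $s_1,\dots,s_{t+1}$. In the modified run, therefore, the queries of round $\tau$ depend only on $s_1,\dots,s_{\tau-1}$. Each such query to a tester of time $t\ge\tau$ names $s_t$ with probability $1/N$. The returned point does not depend on $s_L$, so it names $s_L$ with probability at most $k/N$. (An infeasible point names nothing.) The probability that any of these events occurs is at most

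$$\frac{(L-1)k^2+k}{N}\le\frac Lk\le k^{-1/2}.$$

Suppose none occurs. By Proposition 4 and induction on the rounds, the modified run coincides with the actual run. Its result does not name $s_L$, so its error exceeds $1/k$. Averaging over the random choices of the method gives a secret for which the probability of success is at most $k^{-1/2}$. ∎

**Proof of Theorem 2.** Take $h=\lfloor(d-3)/2\rfloor$. Then $h\ge25$ and $12/h\le24/(d-4)<26/d$. By (4), $L>k^{1/2-26/d}$ for large $k$.

Keep only the testers as subproblems. Let $K$ consist of the tester vectors that extend to a feasible point with every router in its polytope. Pad with variables fixed at zero and subproblems of zero cost, so that $K\subseteq[0,1]^{kd}$. This polytope does not depend on the secret.

Extend the returned point by a fixed rule. Proposition 3 applies with $\epsilon_2=0$, so a point with error at most $1/k$ names $s_L$. The rest of the preceding proof is unchanged. ∎

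## 5. Barriers and a matching algorithm

A $C^3$ convex function $F$ on the interior of a convex body is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary and, for every direction $\xi$,

$$|D^3F[\xi,\xi,\xi]|\le2\|\xi\|^3,\qquad |DF[\xi]|\le\sqrt\nu\,\|\xi\|,\qquad\text{where }\|\xi\|^2=D^2F[\xi,\xi].$$

We use three results of Nesterov and Nemirovskii [11, Chapters 2 and 3].

(a) Every convex body in $\mathbb R^n$ has an $O(n)$-self-concordant barrier.

(b) If $z$ is interior and $\|\xi\|<1$ at $z$, then $z+\xi$ is interior.

(c) Let a body $G$ have a $\nu$-self-concordant barrier, and let a given interior point $z$ satisfy $z+\theta(z-G)\subseteq G$, where $0<\theta\le1$. The two-stage path-following method started at $z$ minimizes a linear function to within $\epsilon$ times its range on $G$. It uses $O(\sqrt\nu\,\ln(2\nu/(\theta\epsilon)))$ evaluations of the gradient and Hessian of the barrier.

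Suppose that subproblem $j$ carries a barrier $F_j$ for

$$G_j=\{(w,y):\ w\in[0,1]^{S_j},\ f_j(w)\le y\le3\}.$$

A *barrier query* is a point $(w,y)$ with $w$ in the cube. The answer is the germ of $F_j$ at that point, or a report that the point is not interior.

**Proposition 5.** *The testers can be given $O(h)$-self-concordant barriers such that*

(i) *all inactive testers have the same barrier, which does not depend on the secret, and*

(ii) *an active tester of time $t$ answers a barrier query $(w,y)$ as an inactive tester does whenever $\gamma(w)\ne s_t$.*

**Proof.** Let $G^0$ be the body belonging to the cost $g$. Let $F^0$ be a barrier for it from (a), with local norm $\|\cdot\|$. For an active tester put

$$\phi_1=2y+\beta+U(w),\qquad \phi_2=y+V(w),\qquad \zeta=\phi_2/\phi_1.$$

The forms $U$ and $V$ are 1-Lipschitz and nonnegative on $W$, so $g\ge\max\{0,-U,-V\}$. Hence $\phi_1$ and $\phi_2$ are positive in the interior of $G^0$. By (b), $|D\phi_i[\xi]|\le\phi_i\|\xi\|$ for $i=1,2$. The interior of the tester's own body is the part of this interior where $\zeta<1$.

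Fix a smooth function $\chi\ge0$ on $(-\infty,1)$ that vanishes for $\zeta\le2/3$ and equals $-\ln(1-\zeta)$ for $\zeta\ge3/4$. Near each point, write

$$\chi(\zeta)=R-b\ln(\phi_1-\phi_2)$$

in one of two ways.

*Case* 1: $\zeta\le4/5$. Take $b=0$ and $R=\chi(\zeta)$.

*Case* 2: $\zeta>4/5$. Take $b=1$ and $R=\ln\phi_1$.

In both cases the bounds on $D\phi_i$ and the chain rule give an absolute constant $C$ such that the $n$th derivative of $R$ along $\xi$ is at most $C\|\xi\|^n$ in absolute value, for $n=1,2,3$. Put

$$F=(C+1)F^0+\chi(\zeta),\qquad H^2=\|\xi\|^2+b\left(\frac{D(\phi_1-\phi_2)[\xi]}{\phi_1-\phi_2}\right)^2.$$

Then

$$D^2F[\xi,\xi]\ge H^2,\qquad |D^3F[\xi,\xi,\xi]|\le(3C+4)H^3,\qquad |DF[\xi]|\le O(\sqrt h)\,H.$$

Also $F$ tends to infinity at the boundary, because $F^0$ is bounded below and $\chi\ge0$. So $C_1F$ is an $O(h)$-self-concordant barrier, where $C_1=(3C+4)^2/4$. Give this barrier to the active tester, and give $C_1(C+1)F^0$ to every inactive tester.

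Suppose $\gamma(w)\ne s_t$. If $(w,y)$ is not interior to $G^0$, it is interior to neither body. Otherwise $y>g(w)$, and (14) gives

$$3\phi_2-2\phi_1=3V(w)-2U(w)-y-2\beta<0.$$

Thus $\zeta<2/3$, and the two barriers coincide near $(w,y)$. ∎

The upper bound is the standard path-following method, arranged in rounds.

**Algorithm for (1)–(3)**

*Step* 0. *Initialization.* Divide each resource equally among its users, and set $y_j\leftarrow2$ for all $j$.

*Step* 1. *Query.* In one round, obtain the gradient and Hessian of each $F_j$ at $(x_j,y_j)$.

*Step* 2. *Update.* Take the next step of method (c) for the objective $\sum_jy_j$ and the barrier $\sum_jF_j$, within the affine space (2). If that method has finished, return $x$. Otherwise go to Step 1.

**Theorem 3.** *Suppose that barrier queries are allowed, and that each subproblem carries a $C_0d$-self-concordant barrier, where $C_0$ is a sufficiently large absolute constant.*

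(i) *For $0<\epsilon<1$, the algorithm attains error $\epsilon$ in $O(\sqrt{kd}\,\ln(kd/\epsilon))$ rounds.*

(ii) *The programs of Theorem* 1 *can be given such barriers so that its conclusion still holds.*

*Hence, for $d=\lfloor e^{7\kappa}\rfloor$ and error $1/k$, the optimal worst-case number of rounds in this model is $k^{1/2+o(1)}$.*

**Proof.** (i) Let $G$ be the set of $(x,y)$ that satisfy (2) and have $(x_j,y_j)\in G_j$ for all $j$. The sum of the barriers is a $C_0kd$-self-concordant barrier for $G$ in its affine hull. The starting point $z$ has all allocations in $[1/k,1/2]$, and $0\le f_j\le1$. So $z$ is relatively interior and $z+(z-G)/k\subseteq G$. The objective has range at most $3k$ on $G$. Apply (c) with accuracy $\epsilon/(3k)$.

(ii) Give the routers barriers from (a), independently of the secret. Give the testers the barriers of Proposition 5. Let a barrier query $(w,y)$ name $\gamma(w)$. The proof of Theorem 1 now applies, with Proposition 5 supplementing Proposition 4. ∎

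The sum of the barriers in (ii) has parameter $\nu=k^{1+o(1)}$, and one round suffices to evaluate it. Thus a method that sees a $\nu$-self-concordant barrier only through its values and derivatives at chosen points needs $\nu^{1/2-o(1)}$ iterations in the worst case, already at an accuracy that is inverse polynomial in $\nu$. For such methods the exponent $1/2$ in (c) cannot be lowered.
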